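# Optimal Compression of Data Sets with Coarse Feature Vectors for Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A training set can be shrunk by keeping fewer examples or fewer bits of each value. We determine how far any method can shrink it while preserving the training error of every linear classifier to within $\varepsilon$. For $p$-dimensional vectors with $d$ nonzero $L$-bit values, the answer is $\Theta(pd\log(ep/d)/\varepsilon^2+pdL/\varepsilon)$ bits, provided $d$ exceeds a constant and $1/\varepsilon$ lies between $\log^4p$ and a polynomial in $p$. In comparison, subsampling spends $pdL/\varepsilon^2$ bits on the values. Our upper bound rests on a rounding with $b$ bits per value that changes only an $O(b2^{-b})$ fraction of the predictions of every linear classifier, with no margin, norm or conditioning assumption. A similar size bound holds for every class of finite VC dimension.

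**Keywords:** large scale learning, data compression, VC dimension, space lower bounds

## 1. Introduction

Training on a data set that exceeds main memory is often limited by the time needed to read it. Takamatsu and Guestrin (2014) proposed to compress the data once and reuse the result for tuning, model selection and further tasks. Their Scaled Rounding keeps $b$ bits of each nonzero value. They bounded the resulting *compression-induced error* by a multiple of $2^{-b}$, and compared rounding with subsampling at equal storage.

Their work raises two questions. The first is whether low precision is safe in general. Their bound needs a smooth, strongly convex loss, and it grows with the scale of the features and the weights. A fixed rounding rule cannot avoid assumptions of this kind. If it merges two vectors, then these vectors with opposite labels form a data set that is separable before rounding and has error $1/2$ afterwards. The second question is how small a reusable data set can be when rounding, subsampling and every other method are allowed.

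We answer both questions for linear classification. Let the vectors have dimension $p$ and at most $d$ nonzero values of $L$ bits each. The indices of a vector take $K=d\log(ep/d)$ bits. The numbers of bits needed to preserve all error rates to within $\varepsilon$ are

$$\text{subsampling: }\ \Theta\Big(\frac{pK}{\varepsilon^2}+\frac{pdL}{\varepsilon^2}\Big),\qquad\text{best possible: }\ \Theta\Big(\frac{pK}{\varepsilon^2}+\frac{pdL}{\varepsilon}\Big).$$

For example, $n$ dense vectors can be stored at their own statistical accuracy $\sqrt{p/n}$ with $O(1)$ bits per value, plus the space of $O(\sqrt{pn})$ exact vectors.

Our results are the following.

- We introduce Cell Rounding, which adapts to the data through a header whose length is bounded independently of $n$. With $b$ bits per value it changes an $O(b2^{-b})$ fraction of the predictions of every linear classifier, on every data set. (See Sections 3 and 4.1)
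- We prove the optimal size above, with a lower bound against all encodings. We extend the upper bound, with one extra logarithm in its second term, to all VC classes. (See Section 4.2)
- We give a slightly larger format from which predictions are computed in polynomial time. (See Section 5)

These are results about storage. Our compressors use exhaustive search, and we do not claim that they are practical.

## 2. Related Work

Analyses of learning from rounded features usually control the Euclidean error of the rounding. They therefore need bounded norms, a margin or a statistical model (Takamatsu and Guestrin (2014); Zhang et al. (2017); Cherkaev et al. (2019); Hill and Slawski (2026)). Dagan and Feldman (2020) proved lower bounds for encoders that see one example each. Our encoder sees the whole data set.

Without such assumptions, the standard summary is a sample of $O(p/\varepsilon^2)$ exact examples (Talagrand (1994)). Discrepancy methods lower the exponent of $1/\varepsilon$ to $2p/(p+1)$ (Matoušek (1995)), which matters only when $\varepsilon$ is exponentially small in $p$. We know of no earlier summary that is smaller than a sample in high dimension.

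Two results are closest to ours. Liberty et al. (2016) showed that sampling is optimal, up to an iterated logarithm, for the frequencies of conjunctions in binary data. Conjunctions are linear classifiers, so this nearly gives our first term for dense data. Our lower bound follows their layout of identifying attributes and free attributes, and extends it to sparse vectors and real values. Our upper bound shows that sampling stops being optimal once the values have many bits. Wei and Yi (2018) found the optimal size for counting in axis-parallel rectangles in the plane, where precision also enters through an additive term $L/\varepsilon$. For rectangles one can replace each coordinate by its rank, but this does not preserve oblique hyperplanes.

Our analysis borrows several ideas. Short codes and nearly homogeneous partitions for a *known* distribution are familiar for VC classes (Kremer et al. (1999); Lovász and Szegedy (2010)). Our difficulty is that the decoder does not know the distribution. We describe it by multiplicative updates, as in Hardt and Rothblum (2010). Their rounds grow as $1/\varepsilon^2$ because all probabilities are to be learned. Ours grow as $1/\varepsilon$ because we only learn where the rounding fails. We also use the halfspace containers of Braverman et al. (2019), multilevel Monte Carlo (Giles (2008)), covers built from a small sample (Alon et al. (2019)), and the minimax and majority argument of Moran and Yehudayoff (2016).

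## 3. Cell Rounding for Feature Vector Compression

Logarithms are to base 2, and $p\ge2$, $1\le d\le p$, $L\ge1$, $0<\varepsilon\le1/2$. Let $V$ be any set of $2^L$ nonzero reals. Let $\mathcal X$ be the set of vectors in $\mathbb R^p$ with at most $d$ nonzero entries, all from $V$, and let $\mathcal X_I$ contain those with nonzero index set $I$. There are at most $2^K$ index sets, so

$$\ell:=\log|\mathcal X|\le K+dL,\qquad K=d\log(ep/d)\ge d.$$

A linear classifier is a function $h(x)=\mathbf 1[w^Tx>\theta]$ on $\mathcal X$, which we identify with the set where it equals 1. These functions form a finite class $\mathcal H$, closed under complement, of VC dimension at most $p+1$. The data are $(x_i,y_i)\in\mathcal X\times\{0,1\}$ for $i\le n$, and $\mu$ is the empirical distribution of the $x_i$. An algorithm with several options takes the first in a fixed order.

Scaled Rounding records the cell of a vector in a grid of about $d2^b$ axis-parallel hyperplanes. *Cell Rounding*, shown in Algorithm 1, has the same budget of hyperplanes, but fits their positions and directions to a prior distribution $\pi$.

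---
**Algorithm 1** Cell Rounding

**Input:** a distribution $\pi$ that is positive on $\mathcal X$, and a tolerance $\delta\le1/2$.

**Preparation:** for each index set $I$,

1. Start with $\mathcal X_I$ as a single cell.
2. Let $x$ have distribution $\pi$ conditioned on $\mathcal X_I$. Given $x$, let $\hat x$ have distribution $\pi$ conditioned on the cell of $x$.
3. If some $h\in\mathcal H$ has $\Pr[h(\hat x)\ne h(x)]>\delta$, split every cell of $\mathcal X_I$ by $h$ and go to step 2.

**Compression:** return the index set of the given vector and the number of its cell.

**Decompression:** return $\hat x$ drawn from $\pi$ conditioned on that cell.

---

The decoder must know $\pi$, so we cannot take $\pi=\mu$. We start from the uniform prior and correct it where the rounding fails on the data.

Naming a classifier on which it fails could cost $p\ell$ bits, so we name a group of classifiers. A *bracket* is a pair of sets $A^-\subseteq A^+\subseteq\mathcal X$ with $\pi(A^+\setminus A^-)\le\delta$. It *contains* $h$ if $A^-\subseteq h\subseteq A^+$. Its *test* is the function

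$$\psi(x)=1-\Pr\big[x,\hat x\in A^-\ \text{ or }\ x,\hat x\notin A^+\ \big|\ x\big],$$

where $\hat x$ is the decompression of $x$ under Algorithm 1. Let $\Psi(\pi)$ consist of the tests of a smallest family of brackets that together contain all of $\mathcal H$.

---
**Algorithm 2** Construction of the header

**Input:** $\mu$, $\varepsilon$, and an integer $\alpha\ge8$. Set $\delta=\varepsilon/(3\alpha)$.

1. Let $\pi$ be uniform on $\mathcal X$, and let the header be empty.
2. While some $\psi\in\Psi(\pi)$ has $\mathbb E_\mu\psi>\varepsilon$, append the number of $\psi$ to the header and set
$$\pi(x)\leftarrow\pi(x)\,\frac{1+\alpha\psi(x)}{1+\alpha\mathbb E_\pi\psi}.$$
3. Return the header and $\pi$.

---

The cells and tests are recomputed after each update. They depend only on $\pi$ and $\delta$, so the decoder can replay the header and recover the final prior. The data are rounded with that prior.

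## 4. Theoretical Analysis on Classification

Write $F(h)=\frac1n\sum_i\mathbf 1[h(x_i)\ne y_i]$ for the training error.

**Definition 1** *A summary of size $B$ and accuracy $\varepsilon$ encodes every data set, of any length, in $B$ bits from which a decoder obtains a function $\hat F$ with $\max_{h\in\mathcal H}|\hat F(h)-F(h)|\le\varepsilon$. The least such $B$ is denoted by $B(\varepsilon)$.*

This is the guarantee that reuse requires. For any penalty $r$, a minimizer of $\hat F+r$ is within $2\varepsilon$ of optimal for $F+r$. Conversely, a file that yields an $\varepsilon$-minimizer for every penalty determines each difference $F(h)-F(h')$ to within $\varepsilon$. To see this, use penalties that are finite only at $h$ and $h'$.

We use three standard facts about a class of VC dimension at most $v$.

- **(F1)** It has at most $(em/v)^v$ patterns on $m\ge v$ points (Sauer's lemma).
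- **(F2)** Its $L_2$ covering numbers at radius $t\le1$ are at most $(A/t)^{2v}$ under every distribution, for an absolute constant $A$ (Haussler (1995)). Hence, on $m$ independent points, the largest deviation of an empirical frequency from its mean is $O(\sqrt{v/m})$ in expectation. It is $O(\sqrt{(v+\log(1/\eta))/m})$ with probability $1-\eta$.
- **(F3)** For every $\mu$ there is a *net* of $O((v/\varepsilon)\log(1/\varepsilon))$ points such that any two members that agree on the net differ on $\mu$-mass at most $\varepsilon$ (Haussler and Welzl (1987), applied to symmetric differences).

### 4.1. Compression-Induced Error Bound

We begin with three lemmas. All lemmas are proved in the Appendix.

**Lemma 2** *Algorithm 1 divides $\mathcal X_I$ into at most $2^{b(\delta)|I|}$ cells, where $b(\delta)=\log\big(6\delta^{-1}\log(4/\delta)\big)$. If $x\sim\pi$, then $\hat x\sim\pi$, and $\Pr[h(\hat x)\ne h(x)]\le\delta$ for all $h\in\mathcal H$.*

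**Lemma 3** *We have $\log|\Psi(\pi)|=O(p\log(p/\delta))$, and $\mathbb E_\pi\psi\le3\delta$ for every $\psi\in\Psi(\pi)$. For every $h\in\mathcal H$, some $\psi\in\Psi(\pi)$ satisfies $\Pr[h(\hat x)\ne h(x)\mid x]\le\psi(x)$ for all $x\in\mathcal X$.*

**Lemma 4** *Run Algorithm 2 with any families $\Psi(\pi)$ of functions $\psi:\mathcal X\to[0,1]$ satisfying $\mathbb E_\pi\psi\le3\delta$. It makes at most $2\ell/(\varepsilon\log\alpha)$ updates.*

The next theorem makes no assumption on the data or on the weights.

**Theorem 5** *For every data set, Algorithms 1 and 2 produce a header of*

$$O\Big(\frac{p\ell}{\varepsilon}\Big(1+\frac{\log(p/\varepsilon)}{\log\alpha}\Big)\Big)\tag{1}$$

*bits, and store each vector as its index set $I$ and $\lceil b(\varepsilon/(3\alpha))|I|\rceil$ further bits. The decompressed vectors satisfy*

$$\frac1n\sum_{i=1}^n\Pr[h(\hat x_i)\ne h(x_i)]\le\varepsilon\qquad\text{for all }h\in\mathcal H.\tag{2}$$

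*If they are drawn independently, then $\Delta=\max_h\frac1n\sum_i\mathbf 1[h(\hat x_i)\ne h(x_i)]$ satisfies $\mathbb E\Delta\le\varepsilon+O(\sqrt{p/n})$.*

**Proof** The code length is given by Lemma 2. By Lemma 3, each update is written in $O(p\log(p\alpha/\varepsilon))$ bits, so Lemma 4 gives (1). At termination every test has $\mathbb E_\mu\psi\le\varepsilon$, and the last claim of Lemma 3 gives (2). By (F1), the functions $(x,\hat x)\mapsto\mathbf 1[h(\hat x)\ne h(x)]$ form a class of VC dimension $O(p)$. Applying (F2) to the independent pairs $(x_i,\hat x_i)$ bounds $\mathbb E\Delta$. ■

With $\alpha=8$ we use $b=\log(1/\varepsilon)+\log\log(1/\varepsilon)+O(1)$ bits per value, that is, $\varepsilon=O(b2^{-b})$. The Appendix shows that (2) requires at least $\log(1/\varepsilon)-5$ bits per value when $2^L\ge1/\varepsilon$.

The rounding never looks at the labels, so one compressed copy serves all tasks.

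**Corollary 6** *Take any labels, any penalty on $w$, and any loss $\phi(w^Tx,y)$ whose total variation in its first argument is at most $T$ for each $y\in\{0,1\}$. A minimizer of the penalized average loss on the decompressed data is within $4T\Delta$ of optimal on the original data.*

This covers the ramp loss, and the hinge and logistic losses with scores clipped to an interval of length $T$. The proof is in the Appendix.

### 4.2. Optimal Size of a Data Set

To minimize the total size, we store many examples coarsely and correct the bias with fewer examples at finer resolutions.

**Lemma 7** *Let $\mathcal G$ be a class on $\mathcal X$ of VC dimension at most $v$, let $\kappa\ge1$, and let $J=\lceil\log_4(4/\varepsilon)\rceil$. Suppose that for each $j=1,\dots,J$ the decoder knows a rounding with codes of at most $\kappa2^{j/2}$ bits such that, for $x\sim\mu$,*

$$\Pr[g(\hat x)\ne g(x)]\le4^{-j}\qquad\text{for all }g\in\mathcal G.$$

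*Then $O(v\kappa/\varepsilon^2)$ further bits determine $F(g)$ to within $\varepsilon/2$ for all $g\in\mathcal G$.*

**Lemma 8** *For each integer $k\ge1$ there is $c_k>0$ such that, if $d\ge k+2$ and $p^{-k/2}\le\varepsilon\le c_k$, then $B(\varepsilon)\ge c_k\,(pK/\varepsilon^2+pdL/\varepsilon)$.*

We can now state the main theorem.

**Theorem 9** *For all parameters,*

$$B(\varepsilon)=O\Big(\frac{pK}{\varepsilon^2}+\frac{p\ell}{\varepsilon}\big(1+\varepsilon^{1/4}\log p\big)\Big).$$

*Fix an integer $k\ge1$. If $p$ is large enough, $d\ge k+2$ and $p^{-k/2}\le\varepsilon\le(\log p)^{-4}$, then for every $L$ and $V$,*

$$B(\varepsilon)=\Theta\Big(\frac{pd\log(ep/d)}{\varepsilon^2}+\frac{pdL}{\varepsilon}\Big).$$

*Only the constant in the lower bound depends on $k$.*

**Proof** For $j=1,\dots,J$, apply Theorem 5 with accuracy $4^{-j}$ and $\log\alpha_j=3+\lceil2^{j/2}\rceil$, and store the header. A code at level $j$ has $O(K+d2^{j/2})=O(K2^{j/2})$ bits. By (1) and $4^J\le16/\varepsilon$, the headers have total length

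$$\sum_{j\le J}O\Big(p\ell\,4^j\Big(1+\frac{\log p+2j}{2^{j/2}}\Big)\Big)=O\big(p\ell\,(\varepsilon^{-1}+\varepsilon^{-3/4}\log p)\big).$$

Lemma 7 with $\mathcal G=\mathcal H$ and $\kappa=O(K)$ adds $O(pK/\varepsilon^2)$ bits, which proves the first claim. In the stated range, $\varepsilon^{1/4}\log p\le1$. The second claim then follows from $\ell\le K+dL$ and Lemma 8. ■

Some lower limit on $\varepsilon$ is necessary, because a rounded histogram on $\mathcal X\times\{0,1\}$ has size logarithmic in $1/\varepsilon$.

The separation of precision from $1/\varepsilon^2$ also holds beyond linear models. Recall that the *dual VC dimension* of a class is the largest number of its members on which the points of the domain realize all patterns.

**Theorem 10** *Let $\mathcal H$ be any class of binary classifiers on any finite domain of size $2^\ell$, with VC dimension $v\ge1$ and dual VC dimension $v^*\ge1$. Then*

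$$B(\varepsilon)=O\Big(\frac{vv^*}{\varepsilon^2}+\frac{v\ell\log(1/\varepsilon)}{\varepsilon}\Big).$$

**Proof** Store exactly a net from (F3) at accuracy $\varepsilon/2$. Its cost is within the second term. Let $\mathcal G$ contain the first classifier with each pattern on the net. The decoder knows $\mathcal G$, and $\log|\mathcal G|=O(v\log(1/\varepsilon))$ by (F1).

Run Algorithm 1 with the whole domain in place of $\mathcal X_I$. By (F1) for the dual class, $m\ge v^*$ splits create at most $(em/v^*)^{v^*}$ cells. The proof of Lemma 2 therefore applies with $v^*$ in place of $|I|$.

Run Algorithm 2 with accuracy $4^{-j}$, $\alpha=8$, and the tests $\psi_g(x)=\Pr[g(\hat x)\ne g(x)\mid x]$ for $g\in\mathcal G$. These satisfy $\mathbb E_\pi\psi_g\le\delta$. By Lemma 4 the header has $O(4^j\ell v\log(1/\varepsilon))$ bits, and the sum over $j\le J$ is again within the second term. The codes have $O(v^*j)$ bits, so Lemma 7 applies with $\kappa=O(v^*)$.

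The decoder answers $h$ with its estimate for the member of $\mathcal G$ that agrees with $h$ on the net. The error is at most $\varepsilon/2+\varepsilon/2$. ■

The sampling bound for such a class is $O(v\ell/\varepsilon^2)$. Always $v^*\le\ell$, and for common models $v^*$ is bounded independently of the precision. Consider ReLU networks on $\mathbb R^p$ with $U$ units in $D$ layers. For $m\ge p$ networks, each layer divides every current linear region into at most $(emU/p)^p$ parts. Realizing all patterns thus requires $2^m\le(emU/p)^{pD}$, so $v^*=O(pD\log(2U))$.

For linear classifiers on $\mathcal X$, the inequality $2^m\le2^K(em/d)^d$ gives $v^*=O(K)$. Lemma 8 then shows that Theorem 10 cannot be improved in general, apart from its logarithm. It also follows that for $(\log p)^{-4}<\varepsilon\le c_k$, the formula of Theorem 9 holds up to a factor $O(\log\log p)$ in its second term.

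### 4.3. Comparison with Subsampling

A subsample of $O(p/\varepsilon^2)$ examples has accuracy $\varepsilon$ by (F2). In the range of Theorem 9, no way of choosing the examples does better in the worst case. Indeed, examples that use only two values of $V$ take $O(K)$ bits each, so Lemma 8 with $L=1$ forces $\Omega(p/\varepsilon^2)$ of them.

A subsample in the original format spends $K+dL$ bits per example. With a budget of $B$ bits, the errors are therefore of order

$$\sqrt{\frac{pK}{B}}+\sqrt{\frac{pdL}{B}}\quad\text{for subsampling},\qquad\sqrt{\frac{pK}{B}}+\frac{pdL}{B}\quad\text{for the optimal summary}.$$

Subsampling is optimal up to a constant exactly when $L=O(\log(ep/d))$, that is, when a value costs no more than its index. Otherwise it uses too much space by a factor of order $\min\{L/\log(ep/d),\,1/\varepsilon\}$. Unlike the criterion of Takamatsu and Guestrin (2014), this one does not involve $n$.

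## 5. Decompression in Polynomial Time

A data set is compressed once and read many times, so the cost of decoding matters most. The decoders above enumerate $\mathcal X$. The following format avoids this.

**Theorem 11** *Suppose $V$ consists of integers of $O(L)$ bits. Every data set can be stored with a header of*

$$O\Big(\frac{p\log(1/\varepsilon)}{\varepsilon}\big(K+dL+d^2+d\log(1/\varepsilon)\big)\Big)$$

*bits and, for each vector, its index set and $O(d\log(d/\varepsilon))$ further bits. A polynomial-time algorithm takes the header, the code of $x_i$ and a classifier $h$ with rational coefficients, and returns a bit. For every $h$, this bit equals $h(x_i)$ for all but $\varepsilon n$ indices $i$.*

**Proof** Given labeled vectors $u\in\mathbb R^m$, define their *fit* as the minimum-norm $z$ with $z^Tu\ge1$ for label 1 and $z^Tu\le0$ for label 0. If the system is feasible, the fit is unique and computable in polynomial time (Kozlov et al. (1980)). By the optimality conditions and Carathéodory's theorem for cones, it is also the fit of at most $m$ of the vectors, which we call a *basis*. Deleting a vector outside a basis does not change the fit.

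Append a coordinate 1 to every $x$, so that classifiers become vectors $g\in\mathbb R^{p+1}$ with $g(x)=\mathbf 1[g^Tx>0]$. All the systems below are feasible, because a large multiple of the vector that defines the labels solves them.

*Reducing the classifiers.* Store a net from (F3) at accuracy $\varepsilon/3$. Given $h$, the decoder labels the net by $h$ and computes the fit $g$. It differs from $h$ on $\mu$-mass at most $\varepsilon/3$. Let $\mathcal G$ be the finite set of these fits. Each is specified by a labeled basis, which takes $O(p\log(1/\varepsilon))$ bits.

*Random lists.* Let $s=\lceil9(d+1)/\varepsilon\rceil$. For a list $D\in\mathcal G^s$ and a vector $x$, restrict the members of $D$ to the at most $d+1$ nonzero coordinates of $x$. Label them by their predictions on $x$, and let $z_D(x)$ be their fit, padded with zeros. Say that $D$ *errs* on $(g,x)$ if $\mathbf 1[g^Tz_D(x)>0]\ne g(x)$.

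Suppose that $g$ and the members of $D$ are drawn independently from one distribution on $\mathcal G$. An error means that deleting $g$ changes the fit of all $s+1$ vectors. At most $d+1$ of them have this property, so by symmetry the error probability is at most $\varepsilon/9$. The minimax theorem now gives a distribution $\Lambda$ on lists such that

$$\Pr_{x\sim\mu,\,D\sim\Lambda}[D\text{ errs on }(g,x)]\le\varepsilon/9\qquad\text{for all }g\in\mathcal G.$$

By Markov's inequality, for each $g$ the vectors $x$ with $\Pr_D[D\text{ errs on }(g,x)]>1/3$ have mass at most $\varepsilon/3$.

*Majority.* Draw $r=O(d+\log(1/\varepsilon))$ lists from $\Lambda$. For fixed $x$, the points $z_D(x)$ are independent and lie in a space of dimension at most $d+1$. By (F2), with probability $1-\varepsilon/3$ their frequency in every halfspace is within $1/7$ of its mean. We can therefore fix lists for which this fails only on vectors of total mass at most $\varepsilon/3$. Store these lists in the header. Since $1/3+1/7<1/2$, the majority of the $r$ bits $\mathbf 1[g^Tz_D(x)>0]$ equals $h(x)$ outside three sets of mass at most $\varepsilon/3$ each.

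*Codes.* The code of $x$ is its index set together with a labeled basis for the concatenation of the $r$ lists. The basis takes $O(d\log(rs/d))=O(d\log(d/\varepsilon))$ bits. Its fit satisfies all $rs$ constraints and so reveals all $rs$ labels. From these the decoder computes each $z_D(x)$ and takes the majority. ■

Applying this format to a subsample of $O(p/\varepsilon^2)$ examples gives a summary with polynomial-time evaluation and size

$$O\Big(\frac{pd\log(p/\varepsilon)}{\varepsilon^2}+\frac{pd(L+d)\log(1/\varepsilon)}{\varepsilon}\Big).$$

In the range of Lemma 8, this is within a factor $O(\log(p/\varepsilon))$ of optimal whenever $d\le L+1/\varepsilon$.

## 6. Conclusions

We determined the number of bits needed to store a data set for reuse in linear classification. The indices must be paid for on $p/\varepsilon^2$ examples, while full precision costs only as much as $p/\varepsilon$ examples. Coarse feature vectors are safe on every data set once the rounding is adapted to it. It remains open whether a polynomial-time compressor can reach this size, and whether the logarithm in Theorem 10 is needed for some class.

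## Appendix

**Proof of Lemma 2** Let $s=|I|\ge1$, the empty index set being trivial. We first count patterns. The values $t_j$ of any $s+1$ affine functions on $\mathbb R^s$ satisfy a nontrivial relation $\sum_ja_jt_j=c$. After a change of sign, $c\le0$, and some $a_j>0$ if $c=0$. The pattern in which $t_j>0$ exactly when $a_j>0$ is then impossible. By (F1), $m\ge s$ splits therefore create at most $(em/s)^s$ cells.

If $h$ has conditional mean $q$ on a cell, then $h(x)$ and $h(\hat x)$ differ there with probability $2q(1-q)$. The binary entropy of $q$ is at least $2\min(q,1-q)\ge2q(1-q)$. By the chain rule, each split raises the entropy of the cell of $x$ by more than $\delta$.

After $m\le s$ splits there are at most $2^s$ cells. After $m=us$ splits with $u>1$, comparing the entropy with the number of cells gives $\delta u<\log(eu)$. This fails at $u_0=2\delta^{-1}\log(4/\delta)$, and $\log(eu)/u$ decreases for $u\ge1$. Hence $u<u_0$, and the algorithm stops with at most $(eu_0)^s\le2^{b(\delta)s}$ cells.

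Resampling within a cell preserves $\pi$. Averaging the stopping condition over $I$ gives the last claim. ■

**Proof of Lemma 3** We use Theorem 2.6 of Braverman et al. (2019). For every finite $U\subset\mathbb R^p$ and $0<\eta\le1/2$, it gives a family of $(p/\eta)^{O(p)}$ subsets of $U$ with the following property. For every halfspace $H$, some member $C$ satisfies $C\supseteq H\cap U$ and $|C\setminus H|\le\eta|U|$.

Fix for each $h\in\mathcal H$ a defining halfspace whose boundary avoids $\mathcal X$. Replace each $x$ by $\lfloor|\mathcal X|\pi(x)\rfloor+1$ distinct copies, so close to $x$ that none of these finitely many boundaries separates them from $x$. The copies form a set $U$ with $|U|\le2|\mathcal X|$. Take $\eta=\delta/4$.

Given $h$ and its set $C$, let $A^+$ consist of the vectors all of whose copies lie in $C$. Then $A^+\supseteq h$ and $\pi(A^+\setminus h)\le\eta|U|/|\mathcal X|\le\delta/2$. The same construction for the complement of $h$ gives $A^-\subseteq h$ with $\pi(h\setminus A^-)\le\delta/2$. Thus $(p/\delta)^{O(p)}$ brackets contain all of $\mathcal H$.

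Each bracket of a smallest family contains some $h$. Suppose that neither $x$ nor $\hat x$ lies in $A^+\setminus A^-$ and that $h(x)=h(\hat x)$. Then both lie in $A^-$ or both lie outside $A^+$. By Lemma 2 and a union bound, $\mathbb E_\pi\psi\le3\delta$.

Conversely, if both lie in $A^-$ or both lie outside $A^+$, then every classifier in the bracket agrees on them. This gives the pointwise bound. ■

**Proof of Lemma 4** The potential $\mathbb E_\mu\log(1/\pi(x))$ starts at $\ell$ and is never negative. By concavity, $\log(1+\alpha\psi)\ge\psi\log(1+\alpha)$. Also $\alpha\mathbb E_\pi\psi\le3\alpha\delta=\varepsilon$. An update therefore lowers the potential by

$$\mathbb E_\mu\log(1+\alpha\psi)-\log(1+\alpha\mathbb E_\pi\psi)\ \ge\ \varepsilon\log(1+\alpha)-\varepsilon\log e\ \ge\ \frac\varepsilon2\log\alpha,$$

where the last step uses $1+\alpha\ge9>e^2$. ■

**Proof of Corollary 6** Fix $w$, and let $t_1<\dots<t_N$ be the values of $w^Tx$ on $\mathcal X$. Put $h_j(x)=\mathbf 1[w^Tx>t_j]$ and $c_j=\sum_y|\phi(t_{j+1},y)-\phi(t_j,y)|$. Then $\sum_jc_j\le2T$, and

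$$|\phi(w^T\hat x_i,y_i)-\phi(w^Tx_i,y_i)|\le\sum_{j<N}c_j\mathbf 1[h_j(\hat x_i)\ne h_j(x_i)].$$

Averaging over $i$ shows that the two objectives differ by at most $2T\Delta$ at every $w$. A minimizer of one is therefore within $4T\Delta$ of optimal for the other. ■

**Proof that (2) requires $\log(1/\varepsilon)-5$ bits per value** Consider $n$ vectors on a fixed index set of size $d$, and describe them by the $N=nd$ ranks of their values in $V$. If two data sets have the same compressed file, then by (2) every classifier disagrees on at most $2\varepsilon n$ corresponding pairs. Summing over the classifiers that compare one coordinate with a value of $V$ shows that the rank arrays are within $\ell_1$ distance $2\varepsilon2^LN$.

An integer ball of this radius has at most $(2e(1+2\varepsilon2^L))^N\le(6e\varepsilon2^L)^N$ points, since $\varepsilon2^L\ge1$. There are $2^{LN}$ data sets, so at least $(6e\varepsilon)^{-N}$ files are needed. ■

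**Proof of Lemma 7** We use Corollary 5.1 of Chernozhukov et al. (2014). Consider a class of functions with $|f|\le1$ and $\mathbb Ef^2\le\sigma^2\le1$. Suppose its $L_2$ covering numbers are at most $(A/t)^{v'}$ under all distributions, where $A\ge e$ and $v'\ge1$. Then the expected largest deviation of an average of $m$ independent samples from its mean is

$$O\Big(\sigma\sqrt{\frac{v'\log(A/\sigma)}{m}}+\frac{v'\log(A/\sigma)}{m}\Big).\tag{3}$$

Let $(x,y)$ be a uniformly chosen example, and let $\hat x^{(j)}$ be its decompression at level $j$, drawn independently across levels. Define

$$f_{j,g}=\mathbf 1[g(\hat x^{(j)})\ne y]-\mathbf 1[g(\hat x^{(j-1)})\ne y],$$

omitting the second term for $j=1$. The sum $\sum_{j\le J}\mathbb Ef_{j,g}$ telescopes, and is within $4^{-J}\le\varepsilon/4$ of $F(g)$. Moreover, $\mathbb Ef_{j,g}^2\le\sigma_j^2:=\min(1,5\cdot4^{-j})$. By (F2), the class $\{f_{j,g}:g\in\mathcal G\}$ meets the covering condition with $v'=4v$ and an absolute constant $A$.

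At level $j$, draw $n_j=\lceil C_1v2^{-j}/\varepsilon^2\rceil$ examples independently. Store their labels and their codes at levels $j$ and $j-1$. This takes $\sum_jn_j(2\kappa2^{j/2}+1)=O(v\kappa/\varepsilon^2)$ bits.

The decoder can compute the conditional expectation of $f_{j,g}$ given a label and the codes. It averages these values within each level and sums over the levels. By Jensen's inequality, taking conditional expectations does not increase the expected largest deviation. By (3), the deviations of all levels sum in expectation to at most

$$O(1)\sum_{j\le J}\Big(\varepsilon\sqrt{\frac{j2^{-j}}{C_1}}+\frac{\varepsilon^2j2^j}{C_1}\Big).$$

Since $2^J\le4/\sqrt\varepsilon$, this is at most $\varepsilon/4$ for a large absolute constant $C_1$. The encoder stores a choice of examples that attains this bound. ■

**Proof of Lemma 8** Constants in this proof may depend on $k$. Taking $c_k$ small makes $p$ as large as we need.

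*A counting step.* Suppose that data sets are indexed by all words of length $N$ over $Q\ge2$ symbols, and that words with the same summary differ in at most $N/8$ places. Then one summary serves at most $2^{0.55N}Q^{N/8}\le Q^{0.7N}$ words. Hence

$$B(\varepsilon)\ge0.3\,N\log Q.\tag{4}$$

*The data sets.* Reserve $k+1$ *key blocks*, numbered $0,\dots,k$, of $q=\lfloor p/(2k+2)\rfloor$ features each. Reserve also $s=\min(d-k-1,\lfloor p/4\rfloor)$ *payload blocks* of $t=\lfloor p/(2s)\rfloor\ge2$ features each. Then $q=\Omega(p)$, $s=\Omega(d)$, $s\log t=\Omega(K)$, and $q^k\ge(4k+4)^{-k}\varepsilon^{-2}$.

For $M\le q^k$, fix a set $U\subseteq[q]^k$ of size $M$. There are $n=qM$ examples, indexed by $(a,u)\in[q]\times U$, all with label 0. Thus $F(h)$ is the fraction of examples that $h$ accepts. Example $(a,u)$ has a fixed value $\omega\in V$ at position $a$ of key block 0, and at position $u_i$ of key block $i$ for $1\le i\le k$. Its payload $z_{a,u}$ has one nonzero entry in each payload block.

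For any sets $T_1,\dots,T_k\subseteq[q]$, any linear form $\lambda$ on the payload, and any thresholds $\theta_a$, the rule

$$u\in T_1\times\dots\times T_k\quad\text{and}\quad\lambda(z_{a,u})>\theta_a\tag{5}$$

is a linear classifier on such vectors. Give feature $a$ of key block 0 the weight $-\theta_a/\omega$. In key block $i$, give weight 0 to the features in $T_i$ and weight $-W/\omega$ to the others, with $W$ large.

Let $z$ and $z'$ be two data sets with the same summary. The numbers of their examples accepted by any rule (5) differ by at most $2\varepsilon n$.

*The values.* Take $M=\lfloor1/(32\varepsilon)\rfloor$, which lies in $[1,q^k]$ when $c_k$ is small. Fix the payload positions, and let the $N=ns$ payload values range over $V$.

Fix $u$ and a payload block $j$. In (5), take $T_i=\{u_i\}$, let $\lambda$ read the value in block $j$, and put $\theta_a=\lambda(z'_{a,u})$. The rule accepts no example of $z'$. So $\lambda(z_{a,u})>\lambda(z'_{a,u})$ holds for at most $2\varepsilon n\le q/16$ indices $a$. The same is true with $z$ and $z'$ exchanged. Summing over $u$ and $j$, the two words differ in at most $N/8$ places. By (4), $B(\varepsilon)=\Omega(qMsL)=\Omega(pdL/\varepsilon)$.

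*The indices.* Take $M=\lfloor\gamma/\varepsilon^2\rfloor$ with $\gamma=\min\{(4k+4)^{-k},(64\cdot6^k)^{-2}\}$. Again $1\le M\le q^k$. Let all payload values equal $\omega$, and let the $N=ns$ payload positions range over $[t]$. For a fixed $\lambda$, put

$$\xi_{a,u}=\mathbf 1[\lambda(z_{a,u})>0]-\mathbf 1[\lambda(z'_{a,u})>0].$$

Take $\theta_a=0$ for $a$ in a set $T_0$, and $\theta_a$ very large otherwise. Then (5) shows that the sum of $\xi$ over the examples in any product set $T_0\times\dots\times T_k$ is at most $2\varepsilon n$ in absolute value.

For sign vectors $\sigma^1,\dots,\sigma^k\in\{\pm1\}^q$, let $P_a=\sum_{u\in U}\xi_{a,u}\prod_i\sigma^i_{u_i}$. Splitting $[q]$ by the sign of $P_a$, and each key block $i\ge1$ by $\sigma^i$, gives $2^{k+1}$ product sets. Hence

$$\sum_a|P_a|\le2^{k+2}\varepsilon n.$$

Now let the signs be independent and uniform. Then $\mathbb EP_a^2=m_a$, where $m_a\le M$ counts the $u$ with $\xi_{a,u}\ne0$. Bonami's lemma states that $\mathbb EP^4\le9^k(\mathbb EP^2)^2$ for polynomials of degree $k$ in independent uniform signs (O'Donnell (2014), Chapter 9). With Hölder's inequality it gives $\mathbb E|P_a|\ge3^{-k}\sqrt{m_a}\ge3^{-k}m_a/\sqrt M$. Therefore, for every $\lambda$,

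$$\sum_am_a\le4\cdot6^k\varepsilon\sqrt M\,n\le n/16.\tag{6}$$

Finally, give $\lambda$ independent standard Gaussian coefficients. If $z_{a,u}$ and $z'_{a,u}$ differ in a fraction $\tau$ of the blocks, the cosine of their angle is $1-\tau$. So $\Pr[\xi_{a,u}\ne0]=\arccos(1-\tau)/\pi\ge\tau/2$, by concavity of $\arccos$ on $[0,1]$. Taking expectations in (6) shows that the two words differ in at most $N/8$ places. By (4), $B(\varepsilon)=\Omega(qMs\log t)=\Omega(pK/\varepsilon^2)$.

The larger of the two lower bounds is at least half their sum. ■
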